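\documentclass{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{algo}[lemma]{Algorithm}{\bfseries}{\itshape}
\spnewtheorem{mytheorem}[lemma]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{myprop}[lemma]{Proposition}{\bfseries}{\itshape}

\title{On-Policy Temporal Difference Learning with an Adaptive ReLU Basis Can Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study on-policy temporal difference (TD) learning when the basis is learned together with its coefficients, as in a two-layer ReLU network. We prove that the value estimates can become unbounded. For every discount factor above $\sqrt e/2\approx0.824$ and every width, we construct a uniformly ergodic countable Markov chain, with bounded inputs and rewards, on which the mean square error of TD(0) from a Gaussian initialization has infinite limit superior, with probability as close to one as desired. The same chain defeats all small step sizes, constant or decreasing, and also the noiseless mean dynamics. Off-policy sampling is therefore not needed for a neural critic to diverge.
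\end{abstract}

\section{Introduction}

Many Reinforcement Learning (RL) methods contain a critic, which estimates the value of the current policy by TD learning. In a large state space the estimate is a combination of basis functions. If the basis is fixed and the states are sampled on-policy, then TD converges and its error is bounded. Tsitsiklis and Van Roy \cite{TVR} proved this for finite and for countable state spaces.

A good basis is rarely known in advance, so it is natural to learn it \cite{MMS,YB}. Di Castro and Mannor \cite{DM} proposed to drive the basis parameters by the TD signal itself. Their analysis keeps these parameters bounded and places them on a slower time scale, and they also experiment with a single time scale. A neural critic is an adaptive basis of the latter kind, without the projection. The basic question about it is whether on-policy sampling still keeps the estimates under control.

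The classical examples of divergence do not answer this question. Baird's example \cite{Baird} is off-policy. The spiral of \cite{TVR} is on-policy, but its approximator was designed to fail. For the architectures in use, divergence is commonly attributed to the ``deadly triad'' of approximation, bootstrapping and off-policy data \cite{SB}.

We show that the first two suffice. We fix a two-layer ReLU network of any width, the usual Gaussian initialization and the unmodified TD(0) update, and we design only the environment. On it, the error of the critic goes through infinitely many bursts whose heights tend to infinity. The error is measured under the stationary distribution, so the divergence is not a matter of large values at states of negligible weight.

Two earlier works are closest to ours. From the spiral of \cite{TVR} we take the idea that a non-reversible chain can push a nonlinear approximator uphill. Brandfonbrener and Bruna \cite{BB} showed, for finite chains, that homogeneous approximators such as ReLU networks exclude the spiral, because the limit \emph{inferior} of the error is bounded. They asked about the limit superior. Their bound holds for countable chains as well (Proposition \ref{prop:avg}), and we show that there the limit superior can be infinite.

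Known convergence results require reversibility \cite{Oll}, a nearly linear network \cite{Cai,AL}, sufficiently strong regularization \cite{SKI}, a special family of environments \cite{LZZZ}, or a different update \cite{Maei}. Our proof also uses the balance between layers \cite{DHL} and the alignment of small ReLU units \cite{MBG,BF}, both known from supervised learning. Slow parameter drift followed by a burst is a familiar pattern in adaptive control \cite{And}.

Section \ref{sec:pre} gives the framework and a stochastic approximation lemma. Section \ref{sec:main} states the theorem and constructs the chain. Section \ref{sec:an} contains the proof, and Section \ref{sec:disc} discusses its scope.

\section{Preliminaries}\label{sec:pre}

This section describes the chains, the algorithm and its mean dynamics.

\subsection{The Framework}

Each state $x$ has an input vector $z_x$ and a reward $g(x)\in[-1,1]$. Our chains have a \emph{hub}, whose input and reward are zero. At each visit to the hub the chain independently draws an \emph{episode}, which is a finite list of states. It runs through the list and returns to the hub. Different episodes use different states, so each state $x$ other than the hub has a unique successor $x^+$. The episodes have bounded length, and the empty episode has positive probability. Such a chain is irreducible, aperiodic and uniformly ergodic.

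Let $\nu(x)$ be the probability of the episode containing $x$. Off the hub, the stationary distribution is $\mu=\nu/\bar L$, where $\bar L$ is the mean return time. We write $\|V\|_\mu^2=\sum_x\mu(x)V(x)^2$. For a discount factor $\gamma<1$, the value function $J(x)=\mathrm E[\sum_n\gamma^ng(x_n)\mid x_0=x]$ satisfies $|J|\le1/(1-\gamma)$. Trajectories start at the hub.

\subsection{TD with an Adaptive ReLU Basis}

The critic has $m$ \emph{units} $\theta_i=(r_i,s_i)$, each with a linear coefficient $r_i$ and a basis parameter $s_i$:
\[
V(x)=\sum_{i=1}^m r_i\,(s_i\cdot z_x)_+ .
\]
Unit $i$ is \emph{active} at $x$ if $s_i\cdot z_x>0$.

\begin{algo}\label{alg}
TD(0). With $d_n=g(x_n)+\gamma V_n(x_{n+1})-V_n(x_n)$ and $z=z_{x_n}$,
\[
r_{i,n+1}=r_{i,n}+\alpha_nd_n(s_{i,n}\cdot z)_+,\qquad
s_{i,n+1}=s_{i,n}+\alpha_nd_nr_{i,n}\mathbf 1\{s_{i,n}\cdot z>0\}\,z .
\]
The step sizes are positive and nonincreasing, and $\sum_n\alpha_n=\infty$.
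\end{algo}

In the analysis we allow constant \emph{weights} $w_i\ge0$. This means that $V=\sum_iw_ir_i(s_i\cdot z)_+$, while the update formulas are unchanged. The substitution
\begin{equation}\label{eq:scale}
\theta_i\to\theta_i/c_i,\qquad z\to z/\lambda,\qquad w_i\to\lambda c_i^2w_i,\qquad \alpha_n\to\lambda\alpha_n
\end{equation}
with $c_i,\lambda>0$ maps runs of the algorithm to runs with the same $V_n$.

\subsection{Stochastic Approximation}

Let $d(x)=g(x)+\gamma V(x^+)-V(x)$. The \emph{mean dynamics} of a family of episodes is
\begin{equation}\label{eq:ode}
\dot s_i=r_iF_i,\qquad \dot r_i=s_i\cdot F_i,\qquad F_i=\int\chi_i(x)\,d(x)\,z_x\,\nu(dx).
\end{equation}
Here $\chi_i(x)\in[0,1]$ is measurable in state and time. It equals $1$ if $s_i\cdot z_x>0$ and $0$ if $s_i\cdot z_x<0$. Solutions are absolutely continuous, and our claims concern all of them. We allow continuous families of episodes in \eqref{eq:ode}, always with bounded inputs.

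Along a solution, $r_i^2-|s_i|^2$ is constant. Since $\int V(x^+)^2d\nu\le\int V^2d\nu$, we also have
\begin{equation}\label{eq:euler}
\frac{d}{dt}\sum_iw_i|\theta_i|^2=4\int V(x)d(x)\,\nu(dx)\le4\int\big(Vg-(1-\gamma)V^2\big)d\nu .
\end{equation}
The right side is bounded above. Thus $V$, and then every unit, is bounded on bounded time intervals.

In the algorithm, we let time advance in each excursion from the hub by the first step size of that excursion. An \emph{$\iota$-perturbation} of a family is a chain obtained by moving each input by at most $\iota$, and giving any remaining probability to episodes whose inputs have norm at most $\iota$. The bound on episode lengths is fixed throughout. The next lemma is a version of the ODE method for differential inclusions \cite{BHS}.

\begin{lemma}\label{lem:track}
Fix a family of episodes, a compact set $\mathcal K$ of pairs $(w,\theta)$, and $T,\eta>0$. There are $\iota>0$ and $C<\infty$ with the following property. Run Algorithm \ref{alg} on an $\iota$-perturbation, from within distance $\iota$ of $\mathcal K$, with $\alpha_0\le\iota$. With probability at least $1-C\alpha_0$, up to time $T$ the iterates stay within $\eta$ of a solution of \eqref{eq:ode} that starts in $\mathcal K$. The same holds surely for the mean dynamics of the perturbation.
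\end{lemma}

\begin{proof}
Stop the iterates if they exceed by $1$ a bound valid for all solutions from $\mathcal K$ on $[0,T]$. Let $a_k$ be the first step size of excursion $k$. Replacing the other step sizes of each excursion by $a_k$ gives a total error $O(\iota)$, because the differences telescope.

Within an excursion the parameters move by $O(\iota)$. The conditional mean of the increment is therefore $a_k$ times the right side of \eqref{eq:ode}, up to $O(\iota a_k)$, where the constraint on $\chi_i(x)$ is relaxed when $|s_i\cdot z_x|=O(\iota)$. The remainder is a martingale with increments $O(a_k)$. By Doob's inequality it stays below $\iota$ up to time $T$, except with probability $O(\alpha_0/\iota^2)$.

Suppose that, for a sequence $\iota\to0$, some paths with these properties were not $\eta$-close to any solution. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly, and we may assume that the functions $\chi_i$ converge weak-$*$. The limit solves \eqref{eq:ode} and starts in $\mathcal K$, a contradiction. For the mean dynamics the argument is the same, without the martingale. \qed
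\end{proof}

\section{Main Results}\label{sec:main}

We first state the theorem and then build the chain from its components.

\subsection{Divergence}

Fix $\gamma\in(\sqrt e/2,1)$ and an integer $L$ such that
\[
P\triangleq\frac{2\gamma}{\sqrt e}\,(L-1)-L>0 .
\]
For example, $L=12$ works for every $\gamma\ge0.9$.

\begin{mytheorem}\label{thm}
For every width $m$ and every $\delta\in(0,1)$ there are a countable chain and a number $\bar\alpha>0$ with the following properties. The chain returns to its hub within $L+6$ steps, its rewards lie in $[-1,1]$, and its inputs lie in the unit ball of a space of dimension $O(\log(2m/\delta))$. Draw $s_i\sim\mathcal N(0,I)$ and $r_i\sim\mathcal N(0,v)$ independently, for any $v\in[0,1]$.
\begin{enumerate}
\item For every step size sequence with $\alpha_0\le\bar\alpha$, Algorithm \ref{alg} satisfies
\[
\Pr\Big(\limsup_{n\to\infty}\|V_n-J\|_\mu=\infty\Big)\ge1-\delta .
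\]
\item With probability at least $1-\delta$ over the initialization, every solution of the mean dynamics satisfies $\limsup_{t\to\infty}\|V_t-J\|_\mu=\infty$.
\end{enumerate}
Moreover, for every $K$ there is a finite chain, with the same bounds, on which $\sup_n\|V_n-J\|_\mu\ge K$ with probability at least $1-\delta$.
\end{mytheorem}

If the $s_i$ are frozen and $\sum\alpha_n^2<\infty$, TD converges on the same chain \cite{TVR}. Slowing the basis by a fixed factor does not restore stability. Indeed, a step size $\rho\alpha_n$ for the $s_i$, with $\rho<1$, reduces to Algorithm \ref{alg} under $r_i\to\sqrt\rho\,r_i$ and $z\to z/\sqrt\rho$.

The argument of \cite{BB} shows that the limit superior in part 2 cannot be replaced by a limit. Bursts are thus the only way in which the mean dynamics can diverge.

\begin{myprop}\label{prop:avg}
On any of our chains, every solution of \eqref{eq:ode} satisfies
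\[
\limsup_{T\to\infty}\frac1T\int_0^T\|V_t\|_\mu^2\,dt\le\frac{\|g\|_\mu^2}{(1-\gamma)^2}.
\]
\end{myprop}

\begin{proof}
Insert $2Vg\le(1-\gamma)V^2+g^2/(1-\gamma)$ in \eqref{eq:euler} and integrate. \qed
\end{proof}

\subsection{A Gadget}

A \emph{gadget} is a family of episodes that produces one burst. Its inputs lie in $\mathbb R^3$, with an orthonormal frame $(e_0,e_1,e_2)$. We drop the index of the unit and write $s=(s_0,\xi)$ with $\xi=(\xi_1,\xi_2)$. For $s_0>0$ we use the chart $y=\xi/(\varepsilon s_0)$. A state is specified by an affine function $f(y)=a+\zeta\cdot y$. Its input is $z=(\varepsilon a,\zeta)$, so that $s\cdot z=\varepsilon s_0f(y)$.

The parameters are a large $U$, a small $c$ and a small $\varepsilon$, chosen in this order. Put
\[
R=30+100L/P,\quad \beta=e^{-2U/3},\quad N=e^U-e^{-U},
\]
\[
S=U+L+1,\quad Y=2+20S/c .
\]
We always take $U>R+L$, $c<1$ and $\varepsilon\le1/(100Y)$. An episode is indexed by an \emph{offset} $u\in[-U,U]$, drawn with density $e^u/N$. It lists the following states, in order.
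\[
\begin{array}{l@{\qquad}l@{\qquad}c}
\text{state}&f(y)&\text{reward}\\\hline
W_+&\beta(y_1-y_2)&-1\\
W_-&\beta(-y_1-y_2)&-1\\
G&\beta(R-y_2)&1/2\\
E&\beta(1-y_2/Y)&-1\\
\text{blank}&0&0\\
X_k,\ k=1,\dots,L&e^{-k/2}(y_1-u+k)-cy_2&0
\end{array}
\]
We call the states $X_k$ the \emph{ramp}. The table shows that
\begin{equation}\label{eq:off}
\begin{gathered}
\text{if $|y_1|\le10S$ and $y_2\ge Y-1$, then only $E$ can be active,}\\
\text{and it is active only if $y_2<Y$.}
\end{gathered}
\end{equation}

The intended motion is as follows. The states $W_\pm$ and $G$ hold all units at $y=0$, where they grow. Once they are large, bootstrapping along the ramp drives $y_1$ upward, which activates ever more probable states. This is the burst. It also carries the units away from $G$, and then $E$ moves them to where the whole gadget is inactive.

\subsection{The Chain}

For $j=1,2,\dots$ take a gadget given by Lemma \ref{lem:burst} below with $K=4^j$. For $j>1$ require also that $\varepsilon_j\le\varepsilon_{j-1}/(100Y_j)$. The frame of gadget $j+1$ is obtained by rotating frame $j$ about $e_1$, so that the new $e_0$ is the point $(0,Y_j+4S_j)$ of chart $j$. Summing the angles $2\varepsilon_lY_l\le\varepsilon_{l-1}/50$ gives the following nesting:
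\begin{equation}\label{eq:nest}
\begin{gathered}
\text{a direction with $|y|\le2Y_l$ in a chart $l>j$}\\
\text{is within $1$ of $(0,Y_j+4S_j)$ in chart $j$.}
\end{gathered}
\end{equation}
By \eqref{eq:off}, such a direction is inactive on all of gadget $j$. Gadget $j$ gets probability $2^{-j-1}$. Its inputs are multiplied by a small $\lambda_j$, and its offsets are rounded to a finite grid.

A \emph{starter} leads the random initialization into the first gadget. It uses $D$ further orthonormal directions $b_1,\dots,b_D$, and we write $q_k$ for the coordinate of a basis parameter along $b_k$. The letter $s$ continues to denote the part in $\mathbb R^3$. For each $k$ and each sign the starter has three one-state episodes,
\[
\begin{array}{l|c@{\qquad}c@{\qquad}c}
\text{input}\ &\ \pm b_k-2\kappa e_0&\pm b_k-\kappa e_0&\pm b_k-\omega e_0\\\hline
\text{reward}&1&0&-1/2
\end{array}
\]
where $e_0$ belongs to frame $1$. Each has probability $\lambda_1/(4\varphi)$. The small constants $\omega,\varphi,\kappa$ are fixed in Lemma \ref{lem:start}. The remaining probability goes to the empty episode.

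\section{Analysis}\label{sec:an}

We analyze the mean dynamics of one gadget, then that of the starter, and finally the algorithm on the whole chain. In Sections \ref{sec:grow} and \ref{sec:burst} the gadget is unscaled, unrounded and has probability one. The force on a unit is $F=\beta(\varepsilon A,B)$, where
\[
(A,B)=\beta^{-1}\int\chi(x)\,d(x)\,(a_x,\zeta_x)\,\nu(dx).
\]
We write $\chi_\pm=\chi(W_\pm)$.

\subsection{Growth}\label{sec:grow}

Call the critic \emph{quiet} if $\sum_iw_i|\theta_i|^2\le\bar w$. Here $\bar w>0$ is a small constant, chosen after $\varepsilon$, with $\bar w<\beta N/(5P\varepsilon)$. For small $\bar w$, a quiet critic has $d$ uniformly close to $g$. Every unit with $s_0>0$ and $y_2<R$ then has
\begin{equation}\label{eq:quiet}
A\ge1,\qquad\big|B-(\chi_--\chi_+,\ \chi_++\chi_--\tfrac12)\big|\le\tfrac1{20}.
\end{equation}
It follows that
\begin{equation}\label{eq:pin}
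\xi\cdot B\le-(\xi_1-\xi_2)_+-(-\xi_1-\xi_2)_+-\tfrac12\xi_2+\tfrac1{20}|\xi|\le-\tfrac14|\xi| .
\end{equation}
Let $\mathcal C=\{|\xi_1|\le-\xi_2\le s_0/20\}$. A unit is \emph{ready} if $s_0>0$, if $r/|s|\in[1/2,2]$, and if $|y|\le1$ or $s\in\mathcal C$.

\begin{lemma}\label{lem:grow}
There are $T_1,C_1,w_*>0$, with $8C_1^2w_*\le\bar w$, such that the following holds. Suppose that $\sum_iw_i\le w_*$ and that all units start ready with $|s|=1$. On $[0,T_1]$, each $s_0$ increases and each $|\xi|$ is nonincreasing. A unit in $\mathcal C$ stays there, with $\xi_2$ nondecreasing. At time $T_1$ every unit has $\xi=0$ and $2\le|s|\le C_1$.
\end{lemma}

\begin{proof}
Assume for now that the critic is quiet. While $r>0$ and $y_2<R$, \eqref{eq:quiet} and \eqref{eq:pin} show that $\dot s_0\ge\beta\varepsilon r$ and that $|\xi|$ decreases at rate at least $\beta r/4$ until it vanishes. So $|y|\le1$ is preserved. Since $r^2-|s|^2$ is constant, $r^2\ge r(0)^2-|\xi(0)|^2\ge1/5$.

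If $|\xi_1|>-\xi_2>0$, exactly one of $W_\pm$ is active, and \eqref{eq:quiet} shows that $|\xi_1|+\xi_2$ decreases. So $\mathcal C$ is preserved. In $\mathcal C$, at least one of $W_\pm$ is active unless $\xi=0$, and then $\dot\xi_2>0$.

These rates give a time $T_1$ by which $\xi=0$ and $s_0\ge2$. The force of a quiet critic is bounded, which bounds each $|\theta_i|$ on $[0,T_1]$ by a constant $C_1$. Taking $w_*=\bar w/(8C_1^2)$ keeps the critic quiet throughout. \qed
\end{proof}

\subsection{The Burst}\label{sec:burst}

\begin{lemma}\label{lem:burst}
For every $K$ one can choose $U$ and $c$ so that the following holds for all small $\varepsilon$. There is a time $T_2$ such that, if $w_*\le\sum_iw_i\le\bar w$ and every unit starts at $(r,s)=(1,e_0)$, then:
\begin{enumerate}
\item the units remain identical, with $r=|s|\ge0.9$ and $|y|\le2Y-1$;
\item $\int V^2d\nu\ge K$ at some time before $T_2$;
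\item at time $T_2$ the units have $y_2=Y$ and $|y_1|\le S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first assume that the units are identical, and justify this at the end. They satisfy $r=|s|$. Put
\[
M=\varepsilon r^2\sum_iw_i,\qquad Z=\frac{Me^{y_1}}{\beta N},\qquad h=A+B\cdot y=\beta^{-1}\int d(x)f_x(y)_+\,\nu(dx).
\]
Then $V(x)=Mf_x(y)_+/\sqrt{1+\varepsilon^2|y|^2}$. Let a prime denote the derivative in a new time, which runs at rate $\beta r/(\varepsilon s_0)$. Equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:chart}
y'=B-\varepsilon^2Ay,\qquad(\log M)'=\frac{2\varepsilon^2h}{1+\varepsilon^2|y|^2}.
\end{equation}
All estimates below are made in the region
\[
|y_1|\le S+1,\qquad-1\le y_2\le Y+1,\qquad M\le24\beta N/P,
\]
and they show that the solution does not leave it.

\smallskip\noindent\textbf{The force of the ramp.}
Let $p$ be the contribution of the ramp to $B_1$. To compute it, set $c=\varepsilon=0$ and extend the density $e^u/N$ to the whole line. The state $X_k$ is active when $v=y_1-u+k>0$, and then so is $X_{k+1}$. For $k<L$, the contribution of $X_k$ to $\beta p$ is
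\[
\frac MN\int_0^\infty e^{y_1+k-v}\,e^{-k/2}\big[\gamma e^{-(k+1)/2}(v+1)-e^{-k/2}v\big]dv
=\beta Z\Big(\frac{2\gamma}{\sqrt e}-1\Big).
\]
The last state contributes $-\beta Z$. Hence $p=PZ$, which is \emph{positive}. The same substitution shows that the integral of $V^2$ over the ramp is $2L\beta MZ$. Since $d\ge-V$ on the ramp, its contribution to $h$ is at least $-2LZ$.

For $-1\le y_1\le U-L$, offsets above $U$ are inactive, and offsets below $-U$ give relative errors $O(U^2e^{-U})$. By continuity in $c$ and $\varepsilon$, we may therefore assume that for $-1\le y_1\le U-L$ and $y_2\le U$,
\begin{equation}\label{eq:ramp}
\tfrac12PZ\le p\le2PZ,\qquad h_{\rm ramp}\ge-3LZ,\qquad\int V^2d\nu\ge L\beta MZ .
\end{equation}

In each episode, the sum of $d$ over the active ramp states is at most $-(1-\gamma)\sum_kV(X_k)\le0$. So the ramp contributes a nonnegative amount to $B_2$. For small $c$ this amount is at most $1/100$ in the whole region.

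\smallskip\noindent\textbf{The other forces.}
On $W_\pm$, $G$ and $E$ we have $V=O(M\beta U)=O(Ue^{-U/3})$. For large $U$, their TD errors are thus as close to their rewards as we wish. Take $\varepsilon$ so small that $\varepsilon^2|Ay|\le1/(4Y)$. For $y_2<R$, with an error of at most $1/20$ in each equation,
\begin{equation}\label{eq:planar}
y_1'=\chi_--\chi_++p,\qquad y_2'=\chi_++\chi_--\tfrac12 .
\end{equation}
The first equation holds for all $y_2$. For $R<y_2<Y$, the state $G$ is inactive and $E$ is active, so $1/(2Y)\le y_2'\le3$.

\smallskip\noindent\textbf{Until $Z$ reaches $12/P$.}
By \eqref{eq:planar}, $y_2$ increases when it is negative, and $y_2-y_1$ decreases when it is positive. Hence $0\le y_2\le y_1$. If $y\ne0$, then $\chi_-=0$ and $(y_1+y_2)'\le p-2/5$. So $y$ stays at $0$ until $Z\ge1/(5P)$.

As long as $M$ increases, we then have $Z\ge e^{y_1}/(5P)$ whenever $y\neq0$. Thus $e^{y_1}\le60$ and $y_1<5$ during this phase. Consequently
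\[
h\ge0.49(R-5)-7-36L/P\ge1,
\]
and $M$ does keep increasing, at an exponential rate. It follows that $Z$ reaches $12/P$ within a time bounded in terms of $\varepsilon$ and $w_*$. At that moment
\[
\beta N/(5P)\le M\le12\beta N/P .
\]

\smallskip\noindent\textbf{Up the ramp.}
The rest of the motion will take time at most $U+3R+2Y^2$, which does not depend on $\varepsilon$. Take $\varepsilon$ so small that, over this time, $M$ changes by less than $10\%$ and the term $\varepsilon^2Ay$ moves $y$ by less than $1$.

By \eqref{eq:ramp} and \eqref{eq:planar}, $Z\ge10.8/P$ implies $y_1'\ge4$. In turn, this preserves $Z\ge10.8/P$. So $y_1'\ge4$ as long as $y_1\le U-L$ and $y_2\le U$. Since $y_2'\le3$, the coordinate $y_1$ reaches $U-L$ within time $U/4$, while $y_2$ is still below $U$. At that moment \eqref{eq:ramp} gives
\[
\int V^2d\nu\ge Le^{-L}M^2\ge Le^{-L}\Big(\frac{\beta N}{6P}\Big)^2 .
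\]
As $\beta N\sim e^{U/3}$, this exceeds $K$ for large $U$.

\smallskip\noindent\textbf{The exit.}
During the ascent $y_1'>y_2'$. After it, $y_1$ cannot fall below $U-L>R$ while $y_2\le R$. So $W_+$ is active up to and including the moment when $y_2=R$, and until then $y_2'\ge2/5$. Afterwards $y_2'\ge1/(2Y)$ until $y_2=Y$. This confirms the bound on the duration.

If $y_1>U+1$, then $f_{X_k}(y)$ decreases in $k$ for every offset. All TD errors on the ramp are then nonpositive, so $B_1\le0$. If $y_1<-U-L$, the ramp is inactive and $B_1\ge0$. Thus $|y_1|\le S$ throughout. By \eqref{eq:off}, the units come to rest at $y_2=Y$.

\smallskip\noindent\textbf{The units stay identical.}
Suppose that they agree up to some time, and consider two of them shortly afterwards. Their directions $n=s/|s|$ and $\tilde n$ satisfy $\dot n=F-(F\cdot n)n$, where $F\cdot n$ is a common Lipschitz function of $n$. Therefore
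\[
\tfrac12\tfrac{d}{dt}|n-\tilde n|^2\le\int d(x)\,(\chi-\tilde\chi)\,z_x\cdot(n-\tilde n)\,\nu(dx)+O(|n-\tilde n|^2).
\]
The factor $(\chi-\tilde\chi)z_x\cdot(n-\tilde n)$ is nonnegative, so $W_\pm$ and $E$ contribute at most zero. On the ramp, $\chi\ne\tilde\chi$ only for a set of offsets of measure $O(|n-\tilde n|)$. Its contribution is thus $O(|n-\tilde n|^2)$.

The state $G$ matters only near $y_2=R$. There $W_+$ is active, and by continuity each unit has $y_2'>0$, whatever its value of $\chi(G)$. Units that reach $y_2=R$ together therefore leave $G$ at once, and $G$ contributes zero for almost all times. Gr\"onwall's inequality gives $n=\tilde n$. The norms agree too, since $\frac d{dt}\log|s|=F\cdot n$. \qed
\end{proof}

\subsection{From a Gaussian Initialization}

Choose $a\ge1$ with $a^2=O(\log(2m/\delta))$, then $D>20a^2$ of the same order, and then $a'$. By Gaussian and binomial tail bounds this can be done so that, with probability at least $1-\delta/2$, every initial unit satisfies
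\begin{equation}\label{eq:typ}
|r|,|s|\le a,\qquad|\theta_i|\le a',\qquad|q_k|\ge\tfrac12\ \text{ for at least $D/2$ indices }k .
\end{equation}
Here we used $\Pr(|\mathcal N(0,1)|\ge1/2)>0.6$. We multiply the initialization by a small $\tau$. By \eqref{eq:scale}, this is equivalent to multiplying all inputs by $\tau^2$, which also puts them in the unit ball.

\begin{lemma}\label{lem:start}
There are $\omega,\varphi,\kappa,\tau,C_0>0$ such that the following holds for all small $\lambda_1$. Consider the mean dynamics of the starter and gadget $1$, from $\tau$ times a point satisfying \eqref{eq:typ}. At a time that does not depend on this point, every unit satisfies
\[
|y|\le\tfrac12,\quad\max_k|q_k|\le2,\quad s_0\ge100\sqrt D/\kappa,\quad 0.9\le r/|s|\le1.1,\quad|\theta_i|\le C_0 .
\]
\end{lemma}

\begin{proof}
We choose $\omega,\varphi,\kappa,\tau$ small, in this order. Rescale time so that each starter state has $\nu=1$. The force of the gadget is then $\varphi\beta(\varepsilon A,B)$, computed with weights $w_i=\lambda_1$. Its norm is $O(\varphi)$ while the critic is quiet.

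\smallskip\noindent\textbf{All coefficients become positive.}
On any fixed time interval, $V=O(\tau^2)$. We compute with $\theta/\tau$ and $V=0$. By the compactness argument of Lemma \ref{lem:track}, the strict inequalities that we obtain at the end persist for small $\tau$, uniformly in $\lambda_1\le1$.

Each index $k$ contributes at least $|q_k|/2-2\omega|s_0|$ to $\dot r$, and between $-4\kappa$ and $\omega$ to the force along $e_0$. If $|q_k|>\omega|s_0|$, this force is $\omega/2-2\kappa$, and $\frac d{dt}|q_k|=r/2$.

Let $\rho=\int_0^tr$. We claim that $\dot r\ge D/20$ at all times. As long as this holds, the negative part of $r$ has integral at most $10a^2/D<1/2$. Hence $\rho+1\ge1/2$ and $\int_0^t|r|\le\rho+1$, which gives $|s|\le a+2D\omega(\rho+1)$. For small $\omega$, the indices in \eqref{eq:typ} then keep $|q_k|\ge(\rho+1)/2>\omega|s_0|$. Thus
\[
\dot r\ge D(\rho+1)/8-3D\omega|s|\ge D(\rho+1)/9>D/20,
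\]
which proves the claim.

So $\rho\to\infty$ at a uniform rate. The force along $e_0$ is at least $D\omega/5$, and therefore
\[
s_0\ge-a-1+D\omega\rho/5,\qquad|\xi|\le a+O(\varphi)(\rho+1).
\]
For small $\varphi$, there is a fixed time at which every unit has $r>0$, $|y|<1/2$ and $s_0>2a'\tau$, in the original scale. For small $\tau$ it also has $|q_k|<2$.

\smallskip\noindent\textbf{The starter becomes inactive.}
Assume that the critic is quiet. While all coefficients are positive, $V\ge0$. The force of the starter along $e_0$ is then at least $-4\kappa D$, and it exerts no force on $\xi$. Take $\kappa\le\varphi\beta\varepsilon/(8D)$. By \eqref{eq:quiet} and \eqref{eq:pin}, $\dot s_0\ge\varphi\beta\varepsilon r/2$ and $|\xi|$ is nonincreasing. Conservation of $r^2-|s|^2-|q|^2$ gives $r^2\ge|q|^2+\frac34s_0^2$. Hence $r$ stays positive, $|y|\le1/2$ persists, and $s_0$ grows exponentially.

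Suppose that $q_k>2$. Only the state $b_k-2\kappa e_0$ can increase $q_k$, with force at most $1$, and only if $q_k\ge2\kappa s_0$. In that case $b_k-\kappa e_0$ is active and has value at least $rq_k/2>2$, so the total force is negative. The other sign is symmetric. Thus $|q_k|\le2$.

Every $s_0$ exceeds $100\sqrt D/\kappa$ by a time independent of $\lambda_1$. The bound on $r/|s|$ then follows from the conservation law. By \eqref{eq:euler}, $\frac d{dt}|\theta|^2\le O(D)+O(\varphi)|\theta|^2$, so $|\theta|$ is bounded up to that time by a constant $C_0$ independent of $\lambda_1$. For small $\lambda_1$ the critic is therefore quiet, as assumed. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

The gadgets and their frames are already fixed. We now choose $\lambda_1,\lambda_2,\dots$ in order. Each has to meet finitely many smallness conditions, which involve only the gadgets and the earlier choices. We take $\bar\alpha\le1$.

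\emph{Stage $j$} begins at a visit to the hub at which all units are ready for gadget $j$, satisfy $|s|\ge50/\kappa$ and $|q_k|\le3$, and have norms bounded independently of $\lambda_j$. For $j>1$ we also require that, in chart $j-1$,
\begin{equation}\label{eq:entry}
|y_1|\le2S_{j-1},\qquad Y_{j-1}+1\le y_2\le Y_{j-1}+2 .
\end{equation}

Given \eqref{eq:typ}, Lemmas \ref{lem:start} and \ref{lem:track} show that stage $1$ begins with probability at least $1-\delta/4$. For this, $\bar\alpha$, the mesh of gadget $1$ and all $\lambda_l$ with $l>1$ must be small, given $\lambda_1$.

We show that, with conditional probability at least $1-2^{-j-2}\delta$, stage $j$ contains a burst and is followed by stage $j+1$. During stage $j$ we ignore the starter and the gadgets before $j$. We verify afterwards that no unit is active on them, so that they cause no update.

\smallskip\noindent\textbf{Growth.}
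Apply \eqref{eq:scale} with $\lambda=\lambda_j$ and $c_i=|s_i|$. Now each unit has $|s|=1$ and weight $w_i=\lambda_j|s_i|^2$, and the step sizes are at most $\lambda_j$. The chain is an $\iota$-perturbation of gadget $j$ if its mesh and the later $\lambda_l$ are small. The probability of the gadget only changes the unit of time.

As long as $\sum_iw_i\le w_*$, apply Lemmas \ref{lem:grow} and \ref{lem:track}, with a small tolerance $\eta$, to a block of length $T_1$, and then normalize again. A successful block multiplies each $|s_i|$ by a factor in $[1.9,2C_1]$ and leaves each unit ready, with $|y|=O(\eta)$. Since the mean dynamics conserves $r^2-|s|^2$, the block replaces $I=|r^2/|s|^2-1|$ by at most $I/4+O(\eta)$.

The number of blocks needed to pass $w_*$ is $O(\log(1/\lambda_j))$, and it tends to infinity as $\lambda_j\to0$. Each block fails with probability $O(\lambda_j)$, with a constant independent of $\lambda_j$. So, except with probability $O(\lambda_j\log(1/\lambda_j))$, we arrive at $w_*\le\sum_iw_i\le\bar w$ with all normalized units within $O(\eta)$ of $(1,e_0)$.

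\smallskip\noindent\textbf{Burst.}
Apply Lemmas \ref{lem:burst} and \ref{lem:track}. The resulting $\iota$ does not depend on $\eta$, so we may take $\eta$ above small compared with it. Except with probability $O(\lambda_j)$, there is a step $n$ with
\begin{equation}\label{eq:big}
\|V_n\|_\mu^2\ge\frac12\cdot\frac{2^{-j-1}}{L+6}\cdot4^j=\frac{2^{j-2}}{L+6},
\end{equation}
and at the end every unit has $|y_1|\le S_j+1$, $|y_2-Y_j|\le0.1$ and $|r/|s|-1|\le0.01$. At that time $\lambda_j|\theta|^2$ is bounded by a constant of the gadget. For small $\lambda_j$, the failure probabilities of this stage sum to at most $2^{-j-2}\delta$.

\smallskip\noindent\textbf{Passing to the next gadget.}
We argue directly, in chart $j$, while all units lie in the box $|y_1|\le2S_j$, $Y_j-1\le y_2\le Y_j+4$. For small $\lambda_j,\lambda_{j+1},\dots$, no episode moves $y$ by more than $0.1$.

By \eqref{eq:off}, an episode of gadget $j$ acts only through $E$. It moves only units with $y_2<Y_j$, and it increases their $y_2$.

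In an episode of a gadget $l>j$, the states $W_\pm,G,E$ are active for every unit, by \eqref{eq:nest}. For small $\lambda_l$, the values on this gadget are negligible. Let $\alpha^1\ge\alpha^2\ge\alpha^3$ be the step sizes at $W_+,W_-,G$. In frame $l$, the episode changes $s$ by
\[
r\lambda_l\beta_l\big[(\alpha^2-\alpha^1)e_1+(\alpha^1+\alpha^2-\tfrac12\alpha^3)e_2\big],
\]
with a relative error of at most $1\%$. Frames $l$ and $j$ differ by an angle of at most $0.02$. So the episode increases $y_2$ for all units, by amounts of order $\alpha^1\lambda_l\beta_l/\varepsilon_j$ that agree within $10\%$.

In both kinds of episodes $|\Delta y_1|\le2\Delta y_2$. The step sizes spent on gadget $j+1$ have an infinite sum almost surely, by the conditional Borel--Cantelli lemma. Hence there is a first visit to the hub at which all units have $y_2\ge Y_j+1$. The later gadgets have then moved the last unit up by at most $1.2$, and so every unit by at most $1.4$. Thus all units have $y_2\le Y_j+2$ and $|y_1|\le S_j+6$, and none has left the box.

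Along this motion, $r$ and $|s|$ change by a relative amount $O(\varepsilon_j)$, which is below $1\%$. The units now satisfy \eqref{eq:entry} for $j+1$ and lie in the cone $\mathcal C$ of gadget $j+1$. Their norms are larger than at the start of the stage, and are bounded independently of $\lambda_{j+1}$. So stage $j+1$ begins.

\smallskip\noindent\textbf{The ignored states are inactive.}
Throughout the stage $|s|\ge25/\kappa$, and the direction of $s$ is within an angle $0.2$ of the vector $e_0$ of frame $1$. Hence $\kappa\,s\cdot e_0>3\ge|q_k|$, and the starter is inactive.

Let $j>1$. In the first block, the tracked solution stays in $\mathcal C$ with $\xi_2/s_0$ nondecreasing. By \eqref{eq:entry}, for small $\eta$ the iterates then satisfy $|y_1|\le5S_{j-1}$ and $Y_{j-1}+\frac12\le y_2\le Y_{j-1}+5S_{j-1}$ in chart $j-1$. After the first block they satisfy $|y|\le2Y_j$ in chart $j$. In both cases, \eqref{eq:off} and \eqref{eq:nest} show that all gadgets before $j$ are inactive.

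\smallskip\noindent\textbf{Conclusion.}
The total failure probability is at most $\delta/2+\delta/4+\sum_j2^{-j-2}\delta=\delta$. Outside this event, \eqref{eq:big} occurs for every $j$. Since $J$ is bounded, part 1 follows.

For part 2, use the last sentence of Lemma \ref{lem:track}. In the passage between gadgets, the same inequalities hold for the velocities. No event other than \eqref{eq:typ} can then fail.

Finally, replacing all gadgets after the $j$-th by the empty episode gives a finite chain on which \eqref{eq:big} still occurs. \qed

\section{Discussion}\label{sec:disc}

The stability of on-policy TD with a fixed basis does not extend to a learned ReLU basis. It fails at every width and for all small step sizes, even with bounded data and fast mixing. On finite chains, no bound on the error that is valid at all times can depend only on the discount factor, the mixing time, the size of the network and the ranges of the inputs and rewards.

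The result also bears on the comparison of time scales in \cite{DM}. If the coefficients solve the TD equation of the current basis, then $\int V(x)d(x)\,\nu(dx)=0$. This gives $\|V\|_\mu\le\|g\|_\mu/(1-\gamma)$, whatever the basis is. Full separation of the time scales therefore provides a stability guarantee that no fixed ratio of step sizes provides.

The construction is a worst case, and it has limitations. The network has no bias terms. The chain depends on the width, its inputs accumulate at the origin, and its bursts are too far apart to be simulated. On a fixed finite chain we obtain a large error, but not an unbounded one. The condition $\gamma>\sqrt e/2$ is used only to make the force of the ramp positive, and we do not know whether divergence is possible for smaller discount factors.

\end{document}
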